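# The number of Tikhonov solves needed for order-optimal regularization of linear ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear ill-posed equations in Hilbert spaces with $\|A\|\le1$, a known noise level $\delta$, and a solution $(A^*A)^su$, $\|u\|\le\rho$, where $s$ and $\rho$ are unknown. Fast nonstationary iterated Tikhonov regularization reaches the optimal order of accuracy with $O(\ln(1/\delta))$ shifted linear solves. For any prescribed $1\le S\le\infty$ and $1<\tau\le2$, we construct an iteration whose error is at most $\rho^{1/(2s+1)}((1+\tau)\delta)^{2s/(2s+1)}$ for all $0<s\le S$. The constant in this bound tends to the best possible one as $\tau\to1$. For fixed $\tau$ and $\rho\le1$, the iteration uses $O\big(S\ln(1+S^{-1}\ln(1/\delta))\big)$ solves. We prove that this count has the optimal order, jointly in $S$ and small $\delta$, in the worst case over operators. The lower bound covers all deterministic algorithms that access the operator only through products and positively shifted solves, both being counted. In this model, order optimality for every $s>0$ is attainable within $N(\delta)$ operations if and only if $N(\delta)/\ln\ln(1/\delta)\to\infty$.

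**Keywords** Ill-posed problems · Iterated Tikhonov regularization · Error estimates · Complexity

**Mathematics Subject Classification** 65J20 · 47A52 · 65Y20

## 1 Introduction

We seek the minimum-norm solution $\widehat x$ of
$$Ax=y,\tag{1.1}$$
where $A:X\to Y$ is a bounded linear operator between real Hilbert spaces, scaled so that $\|A\|\le1$, and $y\in R(A)$. The available data $y^\delta$ satisfy
$$\|y^\delta-y\|\le\delta\tag{1.2}$$
with a known $\delta>0$. The problem is ill-posed when $R(A)$ is not closed. Under the source condition
$$\widehat x=(A^*A)^su,\qquad\|u\|\le\rho,\qquad s>0,\tag{1.3}$$
a method is called order optimal if its error is at most a multiple, independent of $\rho$ and $\delta$, of
$$\mathcal E_{s,\rho}(\delta)=\rho^{\frac1{2s+1}}\delta^{\frac{2s}{2s+1}}.$$
See [2] for background.

The nonstationary iterated Tikhonov method (NSIT) is
$$x_0^\delta=0,\qquad x_j^\delta=x_{j-1}^\delta+(A^*A+\beta_jI)^{-1}A^*(y^\delta-Ax_{j-1}^\delta),\qquad\beta_j>0.\tag{1.4}$$
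Each step costs one shifted solve. Hanke and Groetsch [3] proved its order optimality under the discrepancy principle, with $O(\ln(1/\delta))$ steps for geometric shifts.

One step of Bechouat's fast scheme FNSIT [1] is the composition of two steps (1.4), with shifts $\alpha_n$ and $\alpha_n^2$. The main result [1, Theorem 4.4] assumes a growth condition on the shifts, $\|y^\delta\|>\tau\delta$, and $s\le n^*-3/2$, where $n^*$ is the discrepancy stopping index. Its proof bounds the error by
$$\mathcal E_{s,\rho}\big((1+\tau)\delta\big)+\sqrt2\,\widetilde c_s\,\delta^{\frac{2s}{2s+1}},\tag{1.5}$$
where $\widetilde c_s$ depends on $s,\rho,\tau$ and the shifts. The bound on $n^*$ is again $O(\ln(1/\delta))$.

Other work changes the shifts or recombines the iterates. Boiger, Leitão and Svaiter [4] choose the shifts adaptively, and Jin and Tautenhahn [5] apply Newton's method to the discrepancy equation. Grimm [6] and Kindermann [7] minimize the residual over rational Krylov spaces. They prove order optimality for all $s$, with a fixed shift and with sufficiently large shifts, respectively. When $s$ and $\rho$ are known, the error $\mathcal E_{s,\rho}(\delta)$ itself is attainable [8, 9]. For ordinary Tikhonov regularization with the discrepancy principle, explicit order-optimal bounds are classical in the unsaturated range $s\le1/2$; see [2, 10].

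This paper determines the order of the number of operations needed when $s$ and $\rho$ are unknown. For $1\le S<\infty$ put
$$\mathcal N(S,L)=S\ln(1+L/S),\qquad\mathcal N(\infty,L)=L.$$
All operations are assumed exact. We prove the following.

* Given $S$ and $1<\tau\le2$, Algorithm 4.2 satisfies (1.5) **without its second term**, for all $s\le S$. It uses at most $C_\tau\mathcal N(S,L)$ solves, where $L=\ln(e+\|\widehat x\|/\delta)$ (Theorems 4.3 and 4.4).
* For deterministic black-box algorithms, in the worst case over operators, this count has the optimal order in both $S$ and $\delta$ (Theorem 5.2 and Corollary 5.3). In particular, the smoothness range multiplies the cost of locating the regularization parameter.
* In the same model, $O(\ln\ln(1/\delta))$ operations cannot give order optimality for every $s>0$, whereas every budget of larger order can (Corollary 5.4).

Several ingredients are borrowed. Bisection on the logarithm of the parameter is a familiar way to solve a discrepancy equation, and we do not claim the resulting doubly logarithmic count at one fixed smoothness as a new idea. Shrinking blocks of data according to their norms is standard in statistics; see [11]. The adversary that rotates the operator while preserving moments goes back to Nemirovsky's lower bounds for matrix-vector methods [12]. Lemma 5.1 is modelled on Hadamard's three-circles theorem. To our knowledge, the order $\mathcal N(S,L)$ and its attainment with the stated error constant are new.

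Section 2 derives a recombination of Tikhonov iterates, and Sect. 3 estimates its error. Section 4 gives the a-posteriori parameter choice and the upper bounds. Section 5 contains the lower bounds and two examples, and Sect. 6 concludes.

## 2 A recombined iteration method

Write $T=A^*A$, $B=AA^*$ and $a_+=\max\{a,0\}$. A *block* $(\alpha,m)$ consists of $m$ steps of (1.4), started from zero, with all shifts equal to $\alpha$. Its residuals are $z(B)^jy^\delta$, $0\le j\le m$, where
$$z=z(\lambda)=\frac{\alpha}{\alpha+\lambda}.$$
For $0\le k\le m$, introduce the Bernstein polynomials and their partial sums
$$b_k=\binom mk(1-z)^kz^{m-k},\qquad\Psi_k=\sum_{i\le k}b_i.$$
If $M$ is binomially distributed with parameters $m$ and $z(\lambda)$, then
$$\Psi_k(\lambda)=\Pr(M\ge m-k).\tag{2.1}$$
Hence $0\le\Psi_k\le1$, and $\Psi_k(\lambda)$ is nondecreasing in $k$ and nonincreasing in $\lambda$.

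With the convention $1/t_m=0$, define for $0\le k<m$
$$t_k=\alpha\frac{k+1}{m-k},\qquad w_k=\frac1{t_k}-\frac1{t_{k+1}}>0,\qquad d_k=\langle\Psi_k(B)y^\delta,y^\delta\rangle^{1/2}.$$
Direct calculation gives $\lambda b_k=t_kb_{k+1}$. Therefore $\lambda\sum_{k<m}w_k\Psi_k=\sum_{i<m}\lambda b_i/t_i=1-b_0$, that is,
$$z^m+\lambda\sum_{k<m}w_k\Psi_k=1.\tag{2.2}$$

The *recombined iterate* is
$$x^\delta_{\alpha,m}=\sum_{k<m}w_k\theta_kA^*\Psi_k(B)y^\delta,\qquad\theta_k=(1-\delta/d_k)_+,\tag{2.3}$$
where $\theta_k=0$ if $d_k=0$. By (2.2), replacing every $\theta_k$ by $1$ would give the ordinary $m$-th iterate. Each $\Psi_k$ is a polynomial of degree at most $m$ in $z$. Thus $\Psi_k(B)y^\delta$ is a linear combination of the residuals, and (2.3) requires no further solve.

The bias will be expressed through
$$\Phi_k=z^m+\lambda\sum_{i<k}w_i\Psi_i,\qquad0\le k\le m.$$

**Lemma 2.1** *For $0\le k<m$, $t>0$ and $\lambda\ge0$,*
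$$\Phi_k(\lambda)\le\Big(1-\frac\lambda t\Big)_++\frac\lambda t\,\Psi_k(\max\{\lambda,t\}).$$

*Proof* By (2.2), $\Phi_k=1-\lambda G$, where $G=\sum_{i=k}^{m-1}w_i\Psi_i$ is nonincreasing. Keeping only the terms $b_j$ with $j\ge k$ gives
$$\lambda G\ge\sum_{j=k}^{m-1}\frac{\lambda b_j}{t_j}=1-\Psi_k.$$
So $\Phi_k\le\Psi_k$, which settles the case $\lambda\ge t$. For $\lambda<t$, use $G(\lambda)\ge G(t)\ge(1-\Psi_k(t))/t$. □

## 3 Error estimate

The first estimate requires no source condition.

**Theorem 3.1** *Assume (1.2). For every block $(\alpha,m)$ and $0\le k\le m$,*
$$\|\widehat x-x^\delta_{\alpha,m}\|^2\le\langle\Phi_k(T)\widehat x,\widehat x\rangle+V_k,\qquad V_k=\frac{4\delta^2}{t_k}-\sum_{i<k}w_i(d_i-\delta)_+^2.\tag{3.1}$$
*In particular, $\|\widehat x-x^\delta_{\alpha,m}\|\le\|\widehat x\|$.*

*Proof* Put $e^\delta=\widehat x-x^\delta_{\alpha,m}$, $c_i=\Psi_i(B)^{1/2}y^\delta$ and $v_i=\Psi_i(B)^{1/2}y$. Identity (2.2) gives both
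$$e^\delta=z(T)^m\widehat x+\sum_{i<m}w_iA^*\Psi_i(B)^{1/2}(v_i-\theta_ic_i)$$
and
$$\|e^\delta\|^2=\|z(T)^{m/2}e^\delta\|^2+\sum_{i<m}w_i\|\Psi_i(B)^{1/2}Ae^\delta\|^2.$$
Take the inner product of the first identity with $e^\delta$. The Cauchy–Schwarz inequality and the second identity yield
$$\|e^\delta\|^2\le\langle z(T)^m\widehat x,\widehat x\rangle+\sum_{i<m}w_i\|v_i-\theta_ic_i\|^2.\tag{3.2}$$

The closed ball with centre $c_i$ and radius $\delta$ contains $v_i$. The metric projection of the origin onto this ball is $\theta_ic_i$, which has norm $(d_i-\delta)_+$. Consequently,
$$\|v_i-\theta_ic_i\|^2\le\|v_i\|^2-(d_i-\delta)_+^2,\qquad\|v_i-\theta_ic_i\|^2\le4\delta^2.$$
In (3.2), use the first bound for $i<k$ and the second for $i\ge k$. Since $\|v_i\|^2=\langle T\Psi_i(T)\widehat x,\widehat x\rangle$ and $\sum_{i\ge k}w_i=1/t_k$, this proves (3.1). The last assertion follows from $\Phi_m=1$ and $V_m\le0$. □

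The next lemma selects the index $k$.

**Lemma 3.2** *Let $0<\varepsilon\le1$, $0<\vartheta\le1/200$, $P\ge1$ and $m\ge6P/(\varepsilon\vartheta)$. For every $t\ge\alpha$ there is an index $k<m$ such that*
$$\frac1{t_k}\le\frac{1+\varepsilon/2}{t}+\frac{10\vartheta}{\alpha},\qquad\Psi_k(\lambda)\le e^{-P}\Big(\frac t\lambda\Big)^P\quad(\lambda\ge t).$$

*Proof* Set $\kappa=\varepsilon/6$, $z_0=z(t)\le1/2$ and $z_1=(1+\kappa)z_0+2\vartheta\le3/5$. Choose
$$j=\lceil m((1+\kappa)z_0+\vartheta)\rceil,\qquad k=m-j.$$
Since $m\vartheta\ge1$, we have $1\le j\le mz_1$. Using $z_0/(1-z_0)=\alpha/t$, we get
$$\frac\alpha{t_k}=\frac j{m+1-j}\le\frac{z_1}{1-z_1}=\frac{z_0}{1-z_0}+\frac{\kappa z_0+2\vartheta}{(1-z_0)(1-z_1)}\le\Big(1+\frac52\kappa\Big)\frac\alpha t+10\vartheta.$$
This gives the first bound.

For $\lambda\ge t$, let $q=z(\lambda)/z_0$. As $\alpha\le t$, we have $q\le2t/(t+\lambda)\le(t/\lambda)^{1/2}$. Apply Markov's inequality to $(e^\kappa/q)^M$ in (2.1), and use $e^\kappa-q\le\kappa+\kappa^2+\ln(1/q)$. This gives
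$$\Psi_k(\lambda)\le q^j\exp\big(-\kappa j+mz_0(e^\kappa-q)\big)\le q^{j-mz_0}e^{-\kappa(j-m(1+\kappa)z_0)}\le q^{m\vartheta}e^{-\kappa m\vartheta}.$$
The second bound follows because $m\vartheta\ge2P$ and $\kappa m\vartheta\ge P$. □

## 4 A-posteriori regularization parameter choice

Fix $1\le S\le\infty$ and $\tau=1+\varepsilon\in(1,2]$. When $\|y^\delta\|>\tau\delta$, put
$$\ell=\log_2\frac{8\|y^\delta\|^2}{\varepsilon\delta^2},\qquad P=\Big\lceil\min\Big\{2S+1,\frac{9\ell}\varepsilon\Big\}+\log_2\frac{64}\varepsilon\Big\rceil,\qquad\Gamma=8^4.\tag{4.1}$$
Thus $2^{-P}\le\varepsilon/64$ and $2^{-\ell}\le\varepsilon/8$.

For $t>0$, let $\chi_t(\lambda)=\min\{1,(t/\lambda)^P\}$, with $\chi_t(0)=1$. Define the smoothed discrepancies
$$H(t)=\langle\chi_t(B)y,y\rangle,\qquad H^\delta(t)=\langle\chi_t(B)y^\delta,y^\delta\rangle.$$
Both are continuous and nondecreasing. Since $\chi_t\le1$ and $\lambda\chi_t(\lambda)\le t$,
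$$\big|H^\delta(t)^{1/2}-H(t)^{1/2}\big|\le\delta,\qquad H(t)\le t\|\widehat x\|^2.\tag{4.2}$$
Call $t$ *low* if $H^\delta(t)\le\tau^2\delta^2$, and *high* if $H^\delta(t)>(1+5\varepsilon/4)\delta^2$. A value may be both. The value $t=1$ is high.

For $\beta>0$ and $h\ge1$, the *test* $(\beta,h)$ runs the block $(\beta,2n)$ with
$$n=\min\{P,\lceil\ell/h\rceil\}.$$
The test *passes* if $d_n^2\le(1+3\varepsilon/2)\delta^2$.

**Lemma 4.1** *If the test $(\beta,h)$ passes, then $8^{-h}\beta$ is low. Otherwise $8^h\beta$ is high.*

*Proof* Put $R=8^h$ and $\zeta=(4/R)^n\le2^{-hn}\le\varepsilon/8$. By (2.1) and a union bound over subsets of $n$ trials,
$$z^n\le\Psi_n\le(4z)^n,\qquad1-\Psi_n\le(4(1-z))^n.$$
If $1-z\le1/R$, then $\Psi_n\ge1-\zeta$. Otherwise $z=(1-z)\beta/\lambda>\beta/(R\lambda)$, so $\Psi_n\ge z^P\ge\chi_{\beta/R}$. In both cases $\Psi_n\ge(1-\varepsilon/8)\chi_{\beta/R}$.

For an upper bound, use $z\le\beta/\lambda$. If $n=P$, then $\Psi_n\le\chi_{R\beta}$. If $n<P$, then $\Psi_n\le\zeta\le2^{-\ell}$ for $\lambda\ge R\beta$. In both cases $\Psi_n\le\chi_{R\beta}+2^{-\ell}$. Hence
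$$(1-\varepsilon/8)H^\delta(\beta/R)\le d_n^2\le H^\delta(R\beta)+\varepsilon\delta^2/8.$$
Both assertions follow, since $1+3\varepsilon/2\le(1-\varepsilon/8)\tau^2$. □

**Algorithm 4.2** *Parameter choice and recombination.*

*Input:* $y^\delta$, $\delta$, $\tau$ and $S$.

1. If $\|y^\delta\|\le\tau\delta$, return $x^\delta=0$. Otherwise compute (4.1).
2. For $h=1,2,4,\dots$, run the test $(8^{-3h},h)$ until one passes. Set $t_-=8^{-4h}$ and $t_+=1$.
3. While $t_+/t_->\Gamma$, run the test $(\beta,h)$ with $\beta=\sqrt{t_-t_+}$ and $8^h=(t_+/t_-)^{1/4}$. If it passes, set $t_-=8^{-h}\beta$. Otherwise set $t_+=8^h\beta$.
4. Set $\alpha=t_-$ and $m=\lceil6\Gamma^2\varepsilon^{-3}P\rceil$. Return $x^\delta=x^\delta_{\alpha,m}$.

**Theorem 4.3** *Assume $\|A\|\le1$ and (1.2), and put $L=\ln(e+\|\widehat x\|/\delta)$. Algorithm 4.2 stops after at most $C_\tau\mathcal N(S,L)$ steps of the form (1.4), where $C_\tau$ depends only on $\tau$. If Step 4 is reached, then $\alpha$ is low and $\Gamma\alpha$ is high.*

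*Proof* We may assume $\|y^\delta\|>\tau\delta$. By (4.2), every high $t$ satisfies $\sqrt t\,\|\widehat x\|>\varepsilon\delta/2$. A failed test in Step 2 shows that $8^{-2h}$ is high, so that $8^h<2\|\widehat x\|/(\varepsilon\delta)$. Step 2 therefore ends with $h=O_\tau(L)$.

By Lemma 4.1, $t_-$ is low and $t_+$ is high throughout Step 3. Each test there multiplies $\ln(t_+/t_-)$ by $3/4$. This proves termination and the last assertion.

The values of $h$ form two geometric sequences, with ratios $2$ and $3/4$, lying between $1$ and $O_\tau(L)$. There are thus $O_\tau(\ln(1+L))$ tests. Each costs at most $2+2\min\{P,\ell/h\}$ steps.

The sum of $\ell/h$ over the tests with $h\ge\ell/P$ is $O(\min\{P,\ell\})$. Tests with $h<\ell/P$ occur only if $\ell>P$, and then there are $O(1+\ln(\ell/P))$ of them. Including Step 4, the total is
$$O\big(\mathcal N(P,\ell)\big)+O_\tau\big(\ln(1+L)+P\big).$$
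We have $\ell=O_\tau(L)$ and $P=O_\tau(\min\{S,L\})$. The function $\mathcal N$ is increasing in each variable and homogeneous of degree one. It also satisfies $\mathcal N(S,L)\ge\ln(1+L)$ and $\mathcal N(S,L)\ge(\ln2)\min\{S,L\}$. The bound follows. □

**Theorem 4.4** *Let $\|A\|\le1$, $1\le S\le\infty$ and $1<\tau\le2$. Assume (1.2), and let (1.3) hold with $0<s\le S$. The output of Algorithm 4.2 satisfies*
$$\|\widehat x-x^\delta\|\le\rho^{\frac1{2s+1}}\big((1+\tau)\delta\big)^{\frac{2s}{2s+1}}.$$

*Proof* Put $\Delta=(1+\tau)\delta\in(2\delta,3\delta]$. If $\|y\|\le\Delta$, then Theorem 3.1 and the interpolation inequality give
$$\|\widehat x-x^\delta\|\le\|\widehat x\|\le\mathcal E_{s,\rho}(\|y\|)\le\mathcal E_{s,\rho}(\Delta).$$
This includes termination in Step 1.

Suppose now that $\|y\|>\Delta$. Since $\alpha$ is low, (4.2) gives $H(\alpha)\le\Delta^2<H(1)$. Choose $t\ge\alpha$ with $H(t)=\Delta^2$, and take $k$ from Lemma 3.2 with $\vartheta=\varepsilon^2/\Gamma^2$. Lemma 2.1 and Theorem 3.1 imply
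$$\|\widehat x-x^\delta\|^2\le\langle(I-T/t)_+\widehat x,\widehat x\rangle+\frac{e^{-P}\Delta^2}t+V_k.\tag{4.3}$$

*Step 1: the noise term.* We show that
$$V_k\le\Big(4+\frac52\varepsilon\Big)\frac{\delta^2}t.\tag{4.4}$$
If $t\le2\Gamma\alpha$, this follows from $V_k\le4\delta^2/t_k\le(4+2\varepsilon+80\Gamma\vartheta)\delta^2/t$.

Let $t>2\Gamma\alpha$. Then $\chi_{\Gamma\alpha}\le\mathbf 1_{[0,2\Gamma\alpha]}+2^{-P}\chi_t$, and $H^\delta(t)\le16\delta^2$ by (4.2). Since $\Gamma\alpha$ is high,
$$\|\mathbf 1_{[0,2\Gamma\alpha]}(B)y^\delta\|^2\ge(1+5\varepsilon/4-\varepsilon/4)\delta^2=(1+\varepsilon)\delta^2.$$
Put $z_*=1/(1+2\Gamma)$ and $k_0=m-\lceil mz_*/2\rceil$. Chebyshev's inequality in (2.1) and the definition of $t_{k_0}$ give
$$\Psi_{k_0}(2\Gamma\alpha)\ge1-\frac4{mz_*}\ge1-\frac\varepsilon8,\qquad\frac\alpha{t_{k_0}}\ge\frac{z_*}2\ge\frac1{5\Gamma}.$$
Hence $d_i^2\ge(1-\varepsilon/8)(1+\varepsilon)\delta^2\ge(1+\varepsilon/4)^2\delta^2$ for $i\ge k_0$. It follows that
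$$\sum_{i<k}w_i(d_i-\delta)_+^2\ge\frac{\varepsilon^2\delta^2}{16}\Big(\frac1{t_{k_0}}-\frac1{t_k}\Big),$$
which is trivially true when $k\le k_0$. Therefore
$$\frac{V_k}{\delta^2}\le\Big(4+\frac{\varepsilon^2}{16}\Big)\frac{1+\varepsilon/2}t+\frac1\alpha\Big(41\vartheta-\frac{\varepsilon^2}{80\Gamma}\Big).$$
The last bracket is negative because $\Gamma>3280$. This proves (4.4).

*Step 2: a spectral bound.* Let $E_\lambda$ be the spectral family of $T$. Put $p=2s+1$ and $\psi(\lambda)=\min\{1,t/\lambda\}$, so that $\chi_t=\psi^P$. We claim that
$$\|\widehat x-x^\delta\|^2\le\int\psi^{P(1-1/p)}\,d\|E_\lambda\widehat x\|^2.\tag{4.5}$$
The last two terms of (4.3) sum to at most $(4+3\varepsilon)\delta^2/t\le(H(t)-\varepsilon\delta^2)/t$. Since $(1-\lambda/t)_++\lambda\psi^P/t=\psi^{P-1}$, we obtain
$$\|\widehat x-x^\delta\|^2\le\int\psi^{P-1}\,d\|E_\lambda\widehat x\|^2-\frac{\varepsilon\delta^2}t.\tag{4.6}$$
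If $p\le P$, this implies (4.5).

If $p>P$, then $p\le2S+1$ and (4.1) force $P\ge9\ell/\varepsilon$. The measure $d\mu=\lambda\,d\|E_\lambda\widehat x\|^2$ has mass $\|y\|^2$, and $\int\psi^Pd\mu=\Delta^2$. Jensen's inequality gives $\int\psi^{P+1}d\mu\ge\Delta^2(\Delta^2/\|y\|^2)^{1/P}$. Using $\|y\|/\Delta\le\|y^\delta\|/\delta$, we find
$$\int(\psi^{P-1}-\psi^P)\,d\|E_\lambda\widehat x\|^2=\frac1t\int(\psi^P-\psi^{P+1})\,d\mu\le\frac{\Delta^2}{tP}\ln\frac{\|y\|^2}{\Delta^2}\le\frac{9\delta^2\ell}{tP}\le\frac{\varepsilon\delta^2}t.$$
The right side of (4.6) is thus at most $\int\psi^Pd\|E_\lambda\widehat x\|^2$, and (4.5) holds again.

*Step 3: the source condition.* By (1.3), $d\|E_\lambda\widehat x\|^2=\lambda^{p-1}d\|E_\lambda u\|^2$. Hölder's inequality applied to (4.5) gives
$$\|\widehat x-x^\delta\|^2\le\int(\lambda^p\psi^P)^{1-1/p}\,d\|E_\lambda u\|^2\le H(t)^{1-1/p}\rho^{2/p}=\mathcal E_{s,\rho}(\Delta)^2.$$
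This is the asserted bound. □

## 5 Sharpness

### 5.1 The number of solves

A *black-box algorithm* receives $y^\delta$ and $\delta$. In each *call* it chooses a vector $v$ and obtains $Av$, $A^*v$, or $(A^*A+\beta I)^{-1}v$ for a shift $\beta>0$ of its choice. Calls of the last kind are *solves*. The calls, the decision to stop and the output may depend in any deterministic way on the information received. The vectors need not lie in a Krylov space.

Algorithm 4.2 is of this type. It uses three calls per step (1.4) and one for (2.3). A problem is called *admissible* if $\|A\|\le1$ and (1.2), (1.3) hold with $\rho\le1$.

For $\xi\in\mathbb R$, let $\nu_\xi$ be the uniform probability measure on $[e^\xi,2e^\xi]$. We call $\frac12\ln\beta$ the *position* of the shift $\beta$. Positions are counted with multiplicity.

**Lemma 5.1** *Let $Q(\sigma)=\prod_j(\sigma^2+\beta_j)$ have at most $N$ factors, with $\beta_j>0$. Let $v=f/Q^2$, where $f$ is a polynomial of degree at most $4N$. Suppose that $(a,b)$ contains at most $n$ of the positions. If $\xi=(1-\theta)a+\theta b$ with $0\le\theta\le1$, then*
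$$\int|v|\,d\nu_\xi\le e^{20N+n(b-a)}\Big(\int|v|\,d\nu_a\Big)^{1-\theta}\Big(\int|v|\,d\nu_b\Big)^\theta.$$

*Proof* We may assume $f\ne0$. Write $f=c\prod_i(\sigma-\zeta_i)$ with $\zeta_i\in\mathbb C$, and define
$$\phi(\xi)=\ln|c|+\sum_i\max\{\xi,\ln|\zeta_i|\}-4\sum_j\max\{\xi,\tfrac12\ln\beta_j\}.$$
On the support of $\nu_\xi$,
$$|\sigma-\zeta|\le3\max\{e^\xi,|\zeta|\},\qquad1\le\frac{\sigma^2+\beta}{\max\{e^{2\xi},\beta\}}\le5.$$
We also have
$$\int\ln|\sigma-\zeta|\,d\nu_\xi\ge\max\{\xi,\ln|\zeta|\}-\ln(6e).$$
To check this, scale to $\xi=0$. For $|\zeta|\ge3$, use $|\sigma-\zeta|\ge|\zeta|/3$. For $|\zeta|<3$, the integral is at least $\int_{-1/2}^{1/2}\ln|\sigma|\,d\sigma=-\ln(2e)$.

These estimates, with Jensen's inequality for the lower bound, give
$$\phi(\xi)-15N\le\ln\int|v|\,d\nu_\xi\le\phi(\xi)+5N\qquad(\xi\in\mathbb R).$$
On $[a,b]$, the terms of $\phi$ coming from zeros are convex, and those coming from positions outside $(a,b)$ are affine. Each remaining term exceeds its chord by at most $b-a$. Thus $\phi(\xi)\le(1-\theta)\phi(a)+\theta\phi(b)+n(b-a)$, and the claim follows. □

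The following bound holds even when the algorithm knows $s$.

**Theorem 5.2** *Let $X=Y$ be separable and infinite-dimensional. Let $s\ge1$ and $K=s+\frac12$, and suppose that*
$$\Lambda=\frac{\ln(1/\delta)}{4K}\ge10^5.$$
*For every black-box algorithm there is an admissible problem with this $s$, and with $A$ injective and of non-closed range, on which at least one of the following occurs:*

1. *the algorithm makes more than $K\ln\Lambda/34$ solves;*
2. *it makes more than $K\sqrt\Lambda/200$ calls in total;*
3. *its error is at least $e^{\sqrt\Lambda/32}\,\mathcal E_{s,\rho}(\delta)$.*

*Proof* If the algorithm is about to exceed either limit, stop it and let it return zero. It suffices to prove assertion 3 for this truncated algorithm. We construct the problem while answering its calls.

*Step 1: the operators.* Let $D$ be the diagonal operator with entries $1,\frac12,1,\frac13,1,\frac14,\dots$ on the space $Z$ of square-summable sequences. We maintain a finite measure $\mu$ on $(0,1]$ and a unitary map $U:L^2(\mu)\oplus Z\to X$. They define
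$$A=U(\sigma\oplus D)U^*,\qquad y^\delta=U(1,0),$$
where $\sigma$ denotes multiplication by the variable. This operator is self-adjoint and injective, with norm one and non-closed range.

After $k$ calls, let $Q=\prod_j(\sigma^2+\beta_j)$ run over the solves made so far. Put
$$\mathcal V=\{f/Q:\deg f\le2k\},\qquad\mathcal W=\{f/Q^2:\deg f\le4k\}.$$
We keep $y^\delta$ and all past arguments and answers in $U(\mathcal V\oplus F)$, for a finite-dimensional $F\subset\ker(D-I)$.

In these coordinates a call maps $(g,h)$ to $(\sigma g,h)$ or to $(g/(\sigma^2+\beta),h/(1+\beta))$. These formulas do not involve $\mu$. Any change of $(\mu,U)$ that preserves $U$ on $\mathcal V\oplus F$ therefore preserves the data and all past answers. We use two such changes.

* When the algorithm presents a vector, we redefine $U$ on $(\mathcal V\oplus F)^\perp$ so that the component of this vector orthogonal to $U(\mathcal V\oplus F)$ is the image of an element of $\ker(D-I)\ominus F$. We then add that element to $F$. The answer to the call lies in the updated space $U(\mathcal V\oplus F)$. The final output is treated in the same way.
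* We may replace $\mu$ by any positive measure with the same integrals on $\mathcal W$. Inner products on $\mathcal V$ are then unchanged, so $U|_{\mathcal V\oplus F}$ extends to a unitary map on the new space.

*Step 2: inserting mass.* Put $n=\lfloor K/4\rfloor$, $r=\ln\Lambda/(2\ln8)$ and $\gamma=4^{-r-1}\delta^2$. We construct nested intervals $[a_i,b_i]$ of lengths $W_i=8^{-i}\Lambda$, starting from $[-2\Lambda,-\Lambda]$, and set
$$\omega_i=\gamma\big(\nu_{a_i}+e^{KW_i}\nu_{b_i}\big).$$
Initially $\mu=\omega_0$. At stage $i$ we maintain
$$i\le r,\qquad\omega_i\le\mu\le2^i\sum_{l\le i}\omega_l,\qquad(a_i,b_i)\text{ contains at most }n\text{ positions}.\tag{5.1}$$
Write $a,b,W$ for $a_i,b_i,W_i$, and note that $W\ge\sqrt\Lambda$.

Apply Lemma 5.1 with $N=K\sqrt\Lambda/200$, and then the weighted arithmetic–geometric mean inequality. For $v\in\mathcal W$ and $\xi\in[a+W/2,b]$, this gives
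$$\int|v|\,d\mu\ge\gamma e^{KW/2-KW/4-KW/10}\int|v|\,d\nu_\xi\ge2\gamma e^{KW/8}\int|v|\,d\nu_\xi.$$

Let $\omega$ be a sum of at most two measures $c\,\nu_\xi$, with $\xi\in[a+W/2,b]$ and $0\le c\le\gamma e^{KW/8}$. The functional $v\mapsto\int v\,d\omega$ then has norm at most one on $\mathcal W\subset L^1(\mu)$. By the Hahn–Banach theorem it equals $\int v\varphi\,d\mu$ for some function $\varphi$ with $|\varphi|\le1$. The measure $\mu'=(1-\varphi)\mu+\omega$ has the same integrals as $\mu$ on $\mathcal W$, and
$$\omega\le\mu'\le2\mu+\omega.\tag{5.2}$$
We call the passage from $\mu$ to $\mu'$ *inserting* $\omega$.

*Step 3: answering the calls.* Suppose that a requested solve would raise the number of positions in $(a,b)$ to $n+1$. One of the intervals
$$[a+W/2,\ a+5W/8],\qquad[a+5W/8,\ a+3W/4]$$
has at most $\lfloor(n+1)/2\rfloor\le n$ of these positions in its interior. Take it as $[a_{i+1},b_{i+1}]$, insert $\omega_{i+1}$, and only then answer the call. All other calls are answered without changing $\mu$.

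Each new stage requires at least $(n+1)/2>K/8$ further solves. The stage number is therefore at most $8\ln\Lambda/34\le r$. Together with (5.2), this shows that (5.1) is maintained.

*Step 4: choosing the solution.* Let $i$ be the last stage, and let $U(g,h)$ be the output, with $g\in\mathcal V$. Put $\xi=a+W/2$. Since $\|\sigma^{-1}\|_{L^2(\nu_\xi)}\ge e^{-\xi}/2$, one of the following cases applies.

(a) If $\|g\|_{L^2(\nu_\xi)}\ge e^{-\xi}/4$, insert $\gamma\nu_\xi$. Set $\sigma_0=e^b$ and $\xi_0=\xi+W/4$.

(b) Otherwise $\|g-\sigma^{-1}\|_{L^2(\nu_\xi)}\ge e^{-\xi}/4$. Insert $\gamma e^{KW/8}\nu_\xi$. Set $\sigma_0=e^\xi$ and $\xi_0=\xi-W/32$.

With the resulting $\mu$ and $U$, define
$$\widehat x=U(\sigma^{-1}\mathbf 1_{\sigma\ge\sigma_0},0),\qquad u=U(\sigma^{-2K}\mathbf 1_{\sigma\ge\sigma_0},0),\qquad\rho=\delta e^{-2K\xi_0}.$$
Then $\widehat x=T^su$ and $\mathcal E_{s,\rho}(\delta)=\delta e^{-\xi_0}$. Also $\rho\le1$, because $\xi_0\ge-2\Lambda$.

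Every $\nu_{a_l}$ is supported below $\sigma_0$, and every $\nu_{b_l}$ is supported in $[\sigma_0,1]$. The measure $\nu_\xi$ lies below $\sigma_0$ in case (a) and in $[\sigma_0,1]$ in case (b). By (5.1) and (5.2),
$$\|y^\delta-A\widehat x\|^2=\mu((0,\sigma_0))\le2^{i+1}(i+2)\gamma\le4^{i+1}\gamma\le\delta^2.$$

By construction, $b_l-\xi_0\ge W_l/4$ for every $l\le i$. Hence
$$e^{KW_l}\int\sigma^{-4K}\,d\nu_{b_l}\le e^{-4K\xi_0}.$$
In case (b) we also have $e^{KW/8}\int\sigma^{-4K}d\nu_\xi\le e^{-4K\xi_0}$. It follows that $\|u\|^2\le2^{i+1}(i+2)\gamma e^{-4K\xi_0}\le\rho^2$. The problem is therefore admissible.

Finally, restrict the error to the support of $\nu_\xi$. In case (a) it is at least $\frac14\sqrt\gamma\,e^{W/4}e^{-\xi_0}$. In case (b) it is at least $\frac14\sqrt\gamma\,e^{KW/16-W/32}e^{-\xi_0}$. Since $K\ge3/2$ and $\sqrt\gamma=\frac12\Lambda^{-1/6}\delta$, in either case the error is at least
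$$\tfrac18\Lambda^{-1/6}e^{\sqrt\Lambda/16}\,\mathcal E_{s,\rho}(\delta)\ge e^{\sqrt\Lambda/32}\,\mathcal E_{s,\rho}(\delta).$$
The last inequality uses $\Lambda\ge10^5$. □

Some limit on products, as in assertion 2, is unavoidable, because Landweber iteration is order optimal without any solves. For $\Lambda\ge10^5$, either of assertions 1 and 2 implies more than $K\ln\Lambda/34$ calls.

Let $N^*(\delta,S,C)$ be the least worst-case number of calls with which a black-box algorithm guarantees an error of at most $C\,\mathcal E_{s,\rho}(\delta)$ on all admissible problems with $s\le S$.

**Corollary 5.3** *For every $C>2$ there are $c_1,c_2,\delta_0>0$ such that, for all $\delta\le\delta_0$ and $1\le S\le\infty$,*
$$c_1\,\mathcal N\big(S,\ln(1/\delta)\big)\le N^*(\delta,S,C)\le c_2\,\mathcal N\big(S,\ln(1/\delta)\big).$$

*Proof* For the upper bound, use Theorems 4.3 and 4.4 with $\tau=\min\{2,C-1\}$, noting that $\|\widehat x\|\le1$.

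For the lower bound, put $L_0=\ln(1/\delta)$. Choose $\Lambda_0\ge10^5$ with $e^{\sqrt{\Lambda_0}/32}>C$, and suppose that $L_0\ge6\Lambda_0$.

If $\Lambda=L_0/(4S+2)\ge\Lambda_0$, Theorem 5.2 with $s=S$ gives $N^*\ge S\ln\Lambda/34$. This is at least $\mathcal N(S,L_0)/68$, since $1+L_0/S\le1+6\Lambda\le\Lambda^2$.

Otherwise choose $s\in[1,S)$ with $L_0/(4s+2)=\Lambda_0$. Theorem 5.2 gives $N^*\ge L_0\ln\Lambda_0/(136\Lambda_0)$, and $L_0\ge\mathcal N(S,L_0)$. □

**Corollary 5.4** *For a budget $N(\delta)$, the following statements are equivalent.*

1. *Some black-box algorithm has both of these properties. For all small $\delta$, it makes at most $N(\delta)$ calls on every admissible problem. For each $s>0$ there are $C_s,\delta_s>0$ such that its error is at most $C_s\mathcal E_{s,\rho}(\delta)$ on every admissible problem with this $s$ and $\delta\le\delta_s$.*
2. *$N(\delta)/\ln\ln(1/\delta)\to\infty$ as $\delta\to0$.*

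*When they hold, one can take $C_s=(1+\tau)^{2s/(2s+1)}$ for any fixed $\tau\in(1,2]$.*

*Proof* If statement 1 holds, Theorem 5.2 gives
$$\liminf_{\delta\to0}\frac{N(\delta)}{\ln\ln(1/\delta)}\ge\frac{s+1/2}{34}\qquad\text{for every }s\ge1.$$
Conversely, assume statement 2. Run Algorithm 4.2 with $S(\delta)=\max\{1,(N(\delta)/\ln\ln(1/\delta))^{1/2}\}$. By Theorem 4.3, it makes $O_\tau(S(\delta)\ln\ln(1/\delta))=o(N(\delta))$ calls. Since $S(\delta)\to\infty$, Theorem 4.4 applies to each fixed $s$ for all small $\delta$. □

### 5.2 The error constant

The first example is the usual two-point argument. It shows that the constant in Theorem 4.4 tends to the best possible value as $\tau\to1$.

**Example 5.5** Let $\delta\le1/2$, and let $A$ have a singular triple $(\sigma,u,v)$ with $\sigma^{2s+1}=2\delta$. Suppose that a method, which is not given $\rho$, guarantees the error $C\,\mathcal E_{s,\rho}(\delta)$ for all $0<\rho\le1$.

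The data $y^\delta=\delta v$ are compatible with $\widehat x=0$. Letting $\rho\to0$ shows that the method must return zero. The same data are compatible with $\widehat x=\sigma^{2s}u$ and $\rho=1$, for which the error is $(2\delta)^{2s/(2s+1)}$. Hence $C\ge2^{2s/(2s+1)}$.

The second example shows that, for large $s$, no choice of positive shifts or stopping rule gives Theorem 4.4 for NSIT or FNSIT without recombination.

**Example 5.6** Let $A$ be multiplication by $\sqrt\lambda$ on $L^2(0,1)$. Let $s\ge1$, and suppose that $t=(e^s\delta/\rho)^{2/(2s+1)}\le1/2$. Take $\widehat x$ supported in $[t,2t]$ with norm $e^s\delta/\sqrt t$, so that (1.3) holds. Take noise of norm $\delta$ supported in $[t/(2s),t/s]$.

Any iterate of (1.4) has the residual function $f=\prod_j(1+\lambda/\beta_j)^{-1}$. With $\Sigma=\sum_j1/\beta_j$, it satisfies $e^{-\Sigma\lambda}\le f\le(1+\Sigma\lambda)^{-1}$.

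If $\Sigma\le s/(4t)$, the error on $[t,2t]$ is at least $e^{s/2}\delta/\sqrt t$. Otherwise $1-f\ge1/9$ on the support of the noise, and the error there is at least $\frac19\delta\sqrt{s/t}$. Since $\mathcal E_{s,\rho}(\delta)\le\sqrt e\,\delta/\sqrt t$, every NSIT or FNSIT iterate has error at least
$$\frac{\sqrt s}{15}\,\mathcal E_{s,\rho}(\delta).$$
On the same problem, Algorithm 4.2 with $S\ge s$ has error at most $3\,\mathcal E_{s,\rho}(\delta)$.

## 6 Conclusion

Adaptive shifts and a recombination of the iterates remove the second term of the FNSIT bound (1.5) on any prescribed range $0<s\le S$, including $S=\infty$. On admissible problems, the cost is of order $S\ln(1+S^{-1}\ln(1/\delta))$, read as $\ln(1/\delta)$ when $S=\infty$. No deterministic black-box algorithm improves this order in the worst case, even if it is allowed a larger fixed error constant.

These are asymptotic results in exact arithmetic. The numerical constant in Step 4 of Algorithm 4.2 is very large, and we make no claim of a speed-up at practical noise levels. Reducing that constant and extending the lower bound to randomized algorithms are left open.
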